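# SPLIT AND SPLICE: CONSTANT-GAP PLANNING FOR RECOVERING REWARDS THAT CHANGE WITH THE DATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a recovering-reward bandit, an arm pays more the longer it has rested, and only $K$ arms can be pulled per round. Multiscale Buffered Interleaving comes within $L$ per round of the linear programming bound, where $L$ bounds the reward of one pull. It relies on the arithmetic of periodic plans, and hence on an environment that never changes. We ask whether the constant gap survives when reward curves and capacities depend arbitrarily on the date. It does, with the same constant, by a short argument based on necklace splitting. More generally, the gap is at most $L$ per capacity constraint, which is best possible when a constraint may cover several rounds. A polynomial-time version loses $O(L\log 2K)$ per round. We also determine the worst-case relative gap. It is $\Theta(K^{-2/3})$ for arms with fixed recovery delays and date-dependent rewards, and $\Theta(K^{-1/2})$ for general curves. Both orders are attained in polynomial time.

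## 1 INTRODUCTION

Recovering rewards model actions that lose value when repeated too soon, such as promoting a product, sending a notification, or refreshing an agent's memory. In each of these applications the date also matters. Products have seasons, users have daily routines, and the computing capacity left for maintenance changes by the hour.

The strongest planning guarantees assume that the date does not matter. With fixed curves and capacity $K$, Simchi-Levi et al. (2025) and Papadigenopoulos et al. (2022) obtain a $1-O(K^{-1/2})$ fraction of a linear programming (LP) bound. This permits a loss of order $L\sqrt K$ per round. Anonymous (2027) reduces the loss to $L$ with Multiscale Buffered Interleaving (MBI).

Each stage of MBI uses stationarity. The LP gives all but one arm a single period or leaves it idle. Arms of equal period are merged by divisibility, and the few remaining streams are buffered according to their periods. Once rewards depend on the date, every arm may follow its own irregular plan and there may be nothing to merge. Rounding the arms independently then gives a guarantee of order $L\sqrt K$ again.

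*Is the constant gap a consequence of periodicity, or of recovery alone?*

### 1.1 Our Contributions

1. **A constant gap without stationarity.** For arbitrary date-dependent curves and capacities, some feasible calendar is within $L$ per round of the LP bound (Theorem 1). The proof uses only the fact that exchanging the futures of two schedules harms at most one pull. It recovers the reward inequality of MBI without a numerical certificate. This bound is existential, and our polynomial-time version loses a logarithmic factor.
2. **The exact price of a constraint.** Theorem 1 charges $L$ per capacity constraint, even when a constraint covers many rounds. No smaller constant holds in this generality (Theorem 2).
3. **Tight relative guarantees.** With fixed recovery delays and arbitrary date-dependent rewards, a polynomial-time algorithm earns a $1-O(K^{-2/3})$ fraction of the LP bound (Theorem 3). This beats the $1-O(K^{-1/2})$ guarantee of independent rounding. The new order is optimal, and it cannot be extended to general curves (Theorem 4).

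### 1.2 Literature Review

**Recovering-reward planning.** Kleinberg & Immorlica (2018) introduced recharging bandits, and Basu et al. (2019) studied blocking bandits, whose curves have a single step. Exact planning is NP-hard (Kleinberg & Mishra, 2026). Randomize-Then-Interleave (RTI; Papadigenopoulos et al., 2022) samples the arms' schedules independently and is analyzed through the correlation gap (Yan, 2011). That method extends to date-dependent rewards and is our baseline. Bishop et al. (2020) study changing rewards with one pull per round, and Sumida (2024) studies recovery under non-stationary arrivals. We know of no earlier guarantee that beats the square-root order for arbitrary date-dependent rewards.

**Fair division and rounding.** Duality-gap estimates of Shapley–Folkman type charge the nonconvexity of an entire arm to each constraint (Aubin & Ekeland, 1976). We charge one pull. Our tool is necklace bisection (Hobby & Rice, 1965; Goldberg & West, 1985; Alon & West, 1986), combined with the successive halving of Lovász et al. (1986). The closest use of this tool is by Grandoni et al. (2014), who patch matchings under a constant number of budgets using a theorem of Stromquist & Woodall (1985). Bisection with one cut per colour is PPA-complete (Filos-Ratsikas & Goldberg, 2019). Our efficient version adapts the method of Alon & Graur (2021), which uses logarithmically more cuts.

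**Discrepancy in scheduling.** Dividing a fractional schedule into blocks and coordinating their offsets comes from broadcast scheduling (Bansal et al., 2008; 2014). We choose the offsets with the Gram–Schmidt walk (Bansal et al., 2018). We use the identity augmentation of Harshaw et al. (2024), and repeated halving of samples as in Dwivedi & Mackey (2021).

## 2 Model

There are $n$ arms and $T$ rounds. Pulling arm $i$ in round $t$, $d$ rounds after its previous pull, earns $R_{i,t}(d)\in[0,L]$. The rewards are known and nondecreasing in $d$. Their dependence on $t$ is unrestricted. An initial age $a_i\ge1$ represents a pull at date $1-a_i$.

A *schedule* for arm $i$ is a set $S\subseteq[T]$ of pull dates, and $f_i(S)$ is its total reward. A *calendar* gives one schedule to each arm.

Each pair $(i,t)$ is charged to one of $B$ *budgets*. A calendar is feasible if it charges at most $K_b$ pulls to budget $b$, where $K_b$ is a nonnegative integer. The main case is *per-round capacity*, in which $B=T$ and round $t$ allows $K_t$ pulls. Weekly quotas and separate server pools are other cases.

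Let $\mathrm{OPT}_T$ be the largest reward of a feasible calendar. Our benchmark allows random schedules and enforces the budgets in expectation:

$$
\mathrm{UB}_T=\max\Big\{\sum_i\mathbb E f_i(S_i):\ \mathbb E[\text{pulls charged to }b]\le K_b\ \text{ for all }b\Big\}.\tag{1}
$$

A schedule is a path through its pull dates, and the arc from $s$ to $t$ earns $R_{i,t}(t-s)$. Thus (1) is a polynomial-size LP with one unit flow per arm. Each flow decomposes into at most $(T+2)^2$ schedules.

## 3 Planning with a Constant Gap

### 3.1 Planning with Split and Splice

To *splice* schedules $S,S'$ at date $\tau$ is to exchange their parts after $\tau$. This operation is cheap however long the schedules are.

**Lemma 1.** *A splice of two schedules of one arm lowers their combined reward by at most $L$.*

A *$k$-fold plan* gives each arm $k$ schedules and charges at most $kK_b$ pulls in total to each budget $b$. Its *value* is its total reward divided by $k$. A $1$-fold plan is a feasible calendar. Split and Splice (SAS) reaches one in three steps.

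**Step 1. Replicate.** Approximate an optimal solution of (1) by a $k$-fold plan, where $k$ is a large power of two.

**Step 2. Split.** Pair up the schedules of each arm. For each pair, list in time order the pulls on which its two schedules differ. Join all the lists into one necklace, colouring each bead by its budget. Cut the necklace so that two teams, trading schedules at every cut, use each budget equally to within one pull.

**Step 3. Splice.** Splice at the cuts and keep the team with the larger reward. This halves $k$. Return to Step 2 until $k=1$.

### 3.2 Planning guarantees

Table 1 compares the additive guarantees.

*Table 1: Loss per round against the LP bound, with per-round capacities at most $K$.*

| Method | Curves and capacities | Loss upper bound | Polynomial time |
|---|---|---|---|
| RTI and its direct extension | Date-dependent | $O(L\sqrt K)$ | Yes |
| MBI (Anonymous, 2027) | Fixed | $L$ | Yes |
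| SAS, Theorem 1(a) | Date-dependent | $L$ | Not known |
| SAS, Theorem 1(b) | Date-dependent | $L(4+\lceil\log_2K\rceil)$ | Yes |

**Theorem 1.** *Let $\bar K=\max\{1,\frac1B\sum_bK_b\}$. For every instance and all initial ages:*

*(a) $\mathrm{OPT}_T\ge \mathrm{UB}_T-LB$.*

*(b) For rational rewards, a deterministic polynomial-time algorithm finds a feasible calendar with reward at least $\mathrm{UB}_T-LB(4+\lceil\log_2\bar K\rceil)$.*

*Proof sketch.* A necklace with $B$ colours can be bisected with $B$ cuts, whatever its length. By Lemma 1, halving a $2^j$-fold plan therefore costs at most $LB/2^j$ in value. These costs sum to less than $LB$. Appendix A gives the full proof.

Now suppose that the curves and the capacity are fixed, and let $\mathrm{UB}(R)$ be the renewal bound of Anonymous (2027). Given a feasible renewal solution $(x_{ip})$, assign arm $i$ period $p$ with probability $x_{ip}$, together with a uniform phase. This is feasible in (1). Ignoring each arm's first reward shows that $\mathrm{UB}_T\ge T\,\mathrm{UB}(R)-nL$. Theorem 1(a) then gives

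$$
\mathrm{OPT}_T\ge T\{\mathrm{UB}(R)-L\}-nL,
$$

which is the inequality in Theorem 1 of that paper.

The next result shows that the charge of $L$ per budget cannot be reduced.

**Theorem 2.** *(a) For every $B$ and $\varepsilon>0$, there is an instance whose budgets are $B$ windows of consecutive rounds and for which $\mathrm{UB}_T-\mathrm{OPT}_T\ge(1-\varepsilon)LB$.*

*(b) For every odd $T\ge3$, there is an instance with per-round capacities for which $\mathrm{UB}_T-\mathrm{OPT}_T\ge L(T-1)/4$.*

## 4 Planning with a Relative Guarantee

A loss of $L$ per round can be large when a few pulls are worth far more than the rest. We therefore also seek guarantees that do not involve $L$. This section assumes per-round capacities $K_t\ge K\ge1$.

A *blocking instance* has

$$
R_{i,t}(d)=w_{it}\,\mathbf 1\{d\ge p_i\},
$$

with a fixed delay $p_i$ for each arm and arbitrary weights $w_{it}\ge0$.

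### 4.1 Planning with balanced frames

Balanced Frame Rounding (BFR) has one integer parameter $m$.

**Step 1. Form frames.** Divide each arm's fractional schedule into frames of $m$ pulls. Skip one pull between frames, so that each frame may choose its offset freely.

**Step 2. Balance the offsets.** Choose all offsets jointly. Each frame affects at most $m$ rounds, which lets us keep the variance of every round's load at $O(m)$, whatever the capacity.

**Step 3. Trim.** In round $t$, serve the $K_t$ most valuable requests.

### 4.2 Relative guarantees

**Theorem 3.** *On a rational blocking instance, BFR with $m=\lfloor K^{2/3}\rfloor$ runs in randomized polynomial time and returns a feasible calendar with expected reward at least*

$$
\big(1-9K^{-2/3}-41K^{-1}\big)\,\mathrm{UB}_T .
$$

*Proof sketch.* Skipping loses a fraction $1/(m+1)$ of the reward, and trimming loses a fraction $O(\sqrt m/K)$. The choice of $m$ balances the two. Appendix C gives the full proof.

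For general curves, independent rounding earns at least $(1-K^{-1/2})\mathrm{UB}_T$ (Appendix C.3). Both orders are optimal against this benchmark.

**Theorem 4.** *There is an absolute $c>0$ such that, for every sufficiently large $K$, the following hold with capacity $K$ in every round.*

*(a) Some blocking instance with delays in $\{1,5\}$ has $\mathrm{OPT}_T\le(1-cK^{-2/3})\mathrm{UB}_T$.*

*(b) Some instance with general curves has $\mathrm{OPT}_T\le(1-cK^{-1/2})\mathrm{UB}_T$.*

## 5 Conclusion

The constant gap follows from recovery alone. A pull resets an arm, so two schedules can be spliced at the cost of one reward, and a bisection needs only one splice per constraint. The relative gap does depend on the shape of recovery: its exponent is $2/3$ for fixed delays and $1/2$ in general.

Two questions remain open. We do not know whether a constant gap can be attained in polynomial time for date-dependent rewards. For per-round capacities, we have located the best constant only between $L/4$ and $L$.

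## A Proof of Theorem 1

### A.1 Splicing and splitting

*Proof of Lemma 1.* Let $s$ and $s'$ be the last pulls of $S$ and $S'$ up to date $\tau$, counting the initial pull. Assume $s\le s'$. Only the first pull after $\tau$ in each schedule can change its predecessor. For the pull from $S'$, the predecessor moves from $s'$ to $s$, so its reward does not fall. The pull from $S$ loses at most $L$. □

We use the theorem of Hobby & Rice (1965): for real integrable functions $\varphi_1,\dots,\varphi_B$ on an interval, there is a $\{\pm1\}$-valued step function $\sigma$ with at most $B$ sign changes such that $\int\sigma\varphi_b=0$ for every $b$. We need a discrete version with signed beads.

**Lemma A.1 (Signed necklaces).** *Let beads $1,\dots,N$ have colours in $[B]$ and labels $\epsilon_u\in\{\pm1\}$. There is $\sigma\in\{\pm1\}^N$ with at most $B$ sign changes such that*

$$
\Big|\sum_{u\text{ of colour }b}\sigma_u\epsilon_u\Big|\le1\qquad(b\in[B]).\tag{A.1}
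$$

*If $N\le B2^q$ for an integer $q\ge0$, then (A.1) can be achieved with at most $B(q+1)$ sign changes in time polynomial in $B2^q$.*

*Proof.* Call $y\in[-1,1]^N$ *balanced* if $\sum y_u\epsilon_u=0$ within each colour. Call a coordinate *fractional* if it lies in $(-1,1)$.

Any balanced vector can be rounded to satisfy (A.1) by changing only its fractional coordinates. While a colour has two such coordinates, move them, preserving the colour's sum, until one reaches $\pm1$. If a single fractional coordinate remains, it equals zero because all other terms are integers. Round it either way.

For the first claim, let $\varphi_b$ equal $\epsilon_u$ on $[u-1,u)$ when bead $u$ has colour $b$, and zero elsewhere. Apply the Hobby–Rice theorem, and let $y_u$ be the mean of the resulting step function on $[u-1,u)$. Then $y$ is balanced, and we round it as above. The step function takes both signs on every fractional bead. Hence each rounded $\sigma_u$ is a value that it takes inside bead $u$. Reading a function at increasing points cannot add sign changes, so there are at most $B$.

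For the second claim, pad the necklace to length $B2^q$ with beads of label zero. Divide it into $B$ blocks of length $2^q$ and set $y=0$. We keep $y$ balanced and constant on each block, with at most $B$ fractional blocks.

In one stage, bisect every fractional block and treat the values on the halves as variables in $[-1,1]$. The $B$ balance equations define a nonempty polytope with integer data. Compute one of its vertices, which has at most $B$ fractional coordinates. Each stage adds at most $B$ blocks.

After $q$ stages there are at most $B(q+1)$ blocks, and every fractional block is a single bead. Discard the padding and round. Sign changes occur only between blocks. □

### A.2 Halving a plan

**Lemma A.2 (Halving).** *A $2k$-fold plan of value $V$ determines a signed necklace with at most $2k\sum_bK_b$ beads. Any solution of (A.1) with $c$ sign changes yields a $k$-fold plan of value at least $V-Lc/(2k)$.*

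*Proof.* Pair the schedules of each arm arbitrarily. For a pair $(S,S')$ of arm $i$, create one bead for each $t\in S\triangle S'$, in increasing order of $t$. Its colour is the budget of $(i,t)$. Its label is $+1$ if $t\in S$ and $-1$ if $t\in S'$. Concatenate these strings.

For each pair, give $S$ to team one and $S'$ to team two if its string is empty or its first bead has $\sigma_u=+1$. Otherwise do the reverse. Whenever $\sigma$ changes between consecutive beads $t<t'$ of the string, splice the two current schedules at $t$.

Both teams receive the pulls in $S\cap S'$. The pull at bead $u$ goes to team one exactly when $\sigma_u\epsilon_u=+1$. By (A.1), the teams' charges to budget $b$ differ by at most one. They are integers with sum at most $2kK_b$, so each is at most $kK_b$. Both teams therefore hold $k$-fold plans.

There were at most $c$ splices. By Lemma 1, the teams together earn at least $2kV-Lc$. The better team has the claimed value. □

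### A.3 Completion of the proof

Decompose an optimal solution of (1) into at most $(T+2)^2$ schedules per arm, and let $k=2^J$. Take $\lfloor k\pi\rfloor$ copies of a schedule that has probability $\pi$. Add empty schedules until each arm has $k$. This is a $k$-fold plan of value at least $\mathrm{UB}_T-\eta_J$, where

$$
\eta_J=n(T+2)^2\,TL\,2^{-J}.
$$

For (a), apply Lemma A.2 $J$ times with $c\le B$. This gives

$$
\mathrm{OPT}_T\ge\mathrm{UB}_T-\eta_J-LB\sum_{j=1}^J2^{-j}.
$$

Let $J\to\infty$.

For (b), take the least $J$ with $\eta_J\le L$, so that $2^J$ is polynomial in $n$ and $T$. We may assume $\bar K\le nT$, since a budget larger than $nT$ can be lowered to $nT$. Put $\kappa=\lceil\log_2\bar K\rceil$. The necklace of a $2^j$-fold plan has at most $B2^{j+\kappa}$ beads. The efficient part of Lemma A.1 therefore bounds the total loss by

$$
L+LB\sum_{j\ge1}\frac{j+\kappa+1}{2^j}=L+LB(\kappa+3)\le LB(\kappa+4).\qquad\square
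$$

## B Proof of Theorem 2

Set $L=1$.

**(a)** Fix integers $M\ge k\ge2$. Each window has $M+1$ rounds, budget $k$, and its own arm, which earns nothing outside that window. In the first $M$ rounds the arm pays $1/k$ at any wait. In the last round it pays $\mathbf 1\{d\ge M+1\}$.

A feasible calendar earns at most $1$ per window. It either collects the last reward and no other, or collects at most $k$ small rewards.

In (1), pull in all of the first $M$ rounds with probability $\alpha=(k-1)/(M-1)$, and otherwise pull only in the last round. The expected charge is $\alpha M+1-\alpha=k$. The expected reward is $\alpha M/k+1-\alpha$, which tends to $2-1/k$ as $M\to\infty$. Take $k$ large and then $M$ large.

**(b)** Write $T=2J+1$ and label the rounds $-J,\dots,J$. Round $0$ has capacity $J$ and all other rounds have capacity one. For each $j\in[J]$, create two blocking arms, both initially recovered:

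- Arm $X_j$ has delay $j+1$ and weight one in rounds $-j,0,j$.
- Arm $Y_j$ has delay $2j+1$ and weight one in rounds $-j,j$.

All other weights are zero. In the cyclic list

$$
(X_j,-j),\ (X_j,0),\ (X_j,j),\ (Y_j,j),\ (Y_j,-j),
$$

no two neighbours can both earn reward. Thus $\mathrm{OPT}_T\le2J$.

In (1), let $X_j$ choose uniformly between $\{-j,j\}$ and $\{0\}$, and let $Y_j$ choose uniformly between $\{-j\}$ and $\{j\}$. This is feasible and earns $5J/2$. The gap is at least $J/2=(T-1)/4$. □

## C Proof of Theorem 3

### C.1 Balanced selection

We use the following result of Bansal et al. (2018, Theorem 1.3 of the arXiv version). Given vectors $v_q$ of Euclidean norm at most one, a randomized polynomial-time algorithm returns signs $z_q$ such that $\mathbb E\exp\langle\theta,\sum_qz_qv_q\rangle\le\exp(20\|\theta\|_2^2)$ for every $\theta$. In particular,

$$
\mathbb E\Big\langle\theta,\sum_qz_qv_q\Big\rangle^2\le40\|\theta\|_2^2.\tag{C.1}
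$$

Flipping all signs with probability $1/2$ preserves (C.1) and ensures that $\mathbb Ez_q=0$.

**Lemma C.1 (Balanced selection).** *Let $\mathcal F$ be a finite family. Suppose that each $F\in\mathcal F$ has an efficiently samplable distribution on subsets of $[T]$ of size at most $m$, where $m\ge1$. One can sample sets $(Q_F)$ with these marginal distributions, in polynomial time, so that the counts $N_t(\mathcal G)=\sum_{F\in\mathcal G}\mathbf 1\{t\in Q_F\}$ satisfy*

$$
\operatorname{Var}N_t(\mathcal F)\le55m,\qquad \operatorname{Var}N_t(\mathcal G)\le81\,\mathbb EN_t(\mathcal G)
$$

*for every $t$ and every $\mathcal G\subseteq\mathcal F$.*

*Proof.* Let $2^J$ be the least power of two that is at least $|\mathcal F|$. Draw $2^J$ independent candidates for each $F$.

When $2^j$ candidates remain for each $F$, pair them within $F$. For a pair $q=(Q,Q')$, put $\Delta_q=\mathbf 1_Q-\mathbf 1_{Q'}$ and

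$$
v_q=\big(\Delta_q/\sqrt{4m},\ e_q/\sqrt2\big),
$$

where $e_q$ is a unit vector in a new coordinate private to $q$. Then $\|v_q\|_2\le1$. Draw signs as above, and keep $Q$ if $z_q=1$ and $Q'$ otherwise. Each candidate survives a stage with conditional probability $1/2$, so the final survivor has the required marginal distribution.

Conditional on the current candidates, (C.1) gives, for all real $c_q$,

$$
\mathbb E\Big(\sum_qz_q\Delta_q(t)\Big)^2\le160m,\qquad \mathbb E\Big(\sum_qz_qc_q\Big)^2\le80\sum_qc_q^2.\tag{C.2}
$$

Fix $t$ and $\mathcal G$. Let $Y_j$ be $2^{-j}$ times the number of remaining candidates of $\mathcal G$ that contain $t$. Then $Y_J,\dots,Y_0=N_t(\mathcal G)$ is a martingale with increments

$$
Y_{j-1}-Y_j=2^{-j}\sum_{q\text{ from }\mathcal G}z_q\Delta_q(t).
$$

Write $\mu$ for its mean. Independence gives $\operatorname{Var}Y_J\le2^{-J}\mu\le\min\{1,\mu\}$.

By the second bound in (C.2), the displayed increment has conditional variance at most $80\cdot2^{-j}Y_j$. Summing over $j$ gives $\operatorname{Var}Y_0\le81\mu$. When $\mathcal G=\mathcal F$, the first bound gives $\operatorname{Var}Y_0\le1+160m\sum_{j\ge1}4^{-j}\le55m$. □

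### C.2 Frames

Take an optimal solution of (1), and delete from every schedule all pulls whose wait is below $p_i$. The reward is unchanged. Let $x_{it}$ be the resulting probability of pulling arm $i$ in round $t$. Then

$$
\sum_{i,t}w_{it}x_{it}=\mathrm{UB}_T,\qquad \sum_ix_{it}\le K_t,\qquad \sum_{s=t}^{t+p_i-1}x_{is}\le1,
$$

where $x_{is}=0$ for $s>T$. Also, $x_{it}=0$ until arm $i$ has recovered from its initial pull.

For each arm, place half-open intervals $I_{i1},\dots,I_{iT}$ of lengths $x_{i1},\dots,x_{iT}$ consecutively on the real line, starting at zero. A point in $I_{it}$ *requests* round $t$, and points outside these intervals are ignored. Any $p_i$ consecutive intervals form a half-open interval of length at most one. Points at distance at least one therefore request rounds at least $p_i$ apart.

Draw $h_i$ uniformly from $\{0,\dots,m\}$, and skip every cell $[k,k+1)$ with $k\equiv h_i\pmod{m+1}$. The other cells form *frames* of $m$ consecutive cells. At most $T+2$ frames meet the arm's intervals.

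A frame with offset $u\in[0,1)$ places the point $k+u$ in each of its cells. Whatever offsets are chosen, the points of an arm are at distance at least one. Hence every served request earns its full weight.

Condition on $(h_i)$, and apply Lemma C.1 to the request sets generated by uniform offsets. Arm $i$ then requests round $t$ with probability $\tilde x_{it}$, the length of the part of $I_{it}$ outside the skipped cells. We have

$$
\tilde x_{it}\le x_{it},\qquad \mathbb E_h\,\tilde x_{it}=\frac m{m+1}\,x_{it}.\tag{C.3}
$$

### C.3 The cost of trimming

Keep $(h_i)$ fixed and consider round $t$. Let $N$ be its number of requests. Let $N(v)$ count the requests of weight greater than $v$, and put $\mu(v)=\mathbb EN(v)$. The expected requested weight is $\int_0^\infty\mu(v)\,dv$. Trimming removes weight $\int_0^\infty(N(v)-K_t)_+\,dv$.

If $\mu(v)\le K_t/2$, apply the inequality $(y-a)_+\le y^2/(4a)$ with $y=N(v)-\mu(v)$ and $a=K_t/2$. This gives

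$$
\mathbb E(N(v)-K_t)_+\le\frac{\operatorname{Var}N(v)}{2K_t}\le\frac{41}{K}\,\mu(v).
$$

If $\mu(v)>K_t/2$, use $N(v)\le N$ and $\mathbb EN\le K_t$ to obtain

$$
\mathbb E(N(v)-K_t)_+\le\tfrac12\sqrt{\operatorname{Var}N}\le\frac{8\sqrt m}{K}\,\mu(v).
$$

Integrate over $v$, sum over $t$, and apply (C.3). The expected reward is at least

$$
\Big(1-\frac1{m+1}-\frac{8\sqrt m+41}{K}\Big)\mathrm{UB}_T.
$$

Taking $m=\lfloor K^{2/3}\rfloor$ proves Theorem 3. □

The same calculation gives the baseline for general curves. Sample the schedules in (1) independently, and weight each request by its reward in the sampled schedule. Trimming only lengthens the remaining waits. Now $\operatorname{Var}N(v)\le\mu(v)\le K_t$, so the two cases give $\mu(v)/(2K)$ and $\frac12\sqrt{\mu(v)}$ respectively. In each case the bound is at most $\mu(v)/\sqrt K$.

## D Proof of Theorem 4

For (a), we build arms that must alternate between pulling and resting to earn their full reward. Unless the alternation is broken often, the load fluctuates and displaces other arms.

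### D.1 Nearly alternating arrays are unbalanced

Let $r$ be a power of two, and put $W=128r$ and $G=rW$. For $s\in\{\pm1\}^{r\times G}$, define the seminorm

$$
\|z\|_s=\sum_{g=1}^G\Big|\sum_{i=1}^rs_{ig}z_{ig}\Big|=\max_{\theta\in\{\pm1\}^G}\sum_{i,g}\theta_gs_{ig}z_{ig}.
$$

A *break* of $z\in\{\pm1\}^{r\times G}$ is a pair $(i,g)$ with $z_{ig}=z_{i,g+1}$.

**Lemma D.1.** *There is an absolute $\delta\in(0,1)$ with the following property. For all large $r$, some $s$ satisfies $\|z\|_s\ge G\sqrt r/68$ for every $z\in\{\pm1\}^{r\times G}$ with at most $\delta G$ breaks.*

*Proof.* Choose $s$ uniformly. For $0\le j\le\log_2W$, divide each row into consecutive *level-$j$ cells* of length $\ell_j=W2^{-j}$. Let $z^{(j)}$ alternate within each level-$j$ cell and agree with $z$ at the cell's first entry. At the last level, $z^{(j)}=z$.

*The coarsest level.* There are $2^{G/128}$ possible arrays $z^{(0)}$. For a fixed one, the column sums are independent sums of $r$ random signs. Each has second moment $r$ and fourth moment at most $3r^2$. By the Paley–Zygmund inequality, each has absolute value at least $\sqrt{r/2}$ with probability at least $1/12$.

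By the Chernoff bound, at least $G/24$ columns reach this value, except with probability $e^{-G/96}$. Since $2^{G/128}e^{-G/96}\to0$, with probability tending to one every such array satisfies

$$
\|z^{(0)}\|_s\ge G\sqrt r/34.\tag{D.1}
$$

*The corrections.* Let $j\ge1$. The arrays $z^{(j)}$ and $z^{(j-1)}$ agree on the left half of each level-$(j-1)$ cell. On the right half they are equal or opposite, and they can be opposite only if the cell contains a break. Hence $z^{(j)}-z^{(j-1)}=2y$ for some $y\in\mathcal Y_j$. Here $\mathcal Y_j$ consists of the arrays that equal $\pm(-1)^g$ on each of at most $\delta G$ level-$j$ cells and vanish elsewhere.

There are $M=2^jG/128$ level-$j$ cells, so

$$
|\mathcal Y_j|\le\sum_{q\le G}\binom Mq2^q\le2^{jG}(1+2^{1-j})^M\le2^{jG}e^{G/64}.
$$

The number of pairs $(y,\theta)$ is therefore at most $e^{2jG}$. For each pair, $\sum\theta_gs_{ig}y_{ig}$ is a sum of at most $\delta G\ell_j$ independent signs. By Hoeffding's inequality, it exceeds $G\sqrt{6j\delta\ell_j}$ with probability at most $e^{-3jG}$.

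A union bound over all $j$ and all pairs fails with probability at most $\sum_{j\ge1}e^{-jG}\to0$. Since $\sum_{j\ge1}\sqrt{j2^{-j}}<5$, outside this event every $z$ with at most $\delta G$ breaks satisfies

$$
\|z-z^{(0)}\|_s\le2G\sqrt{6\delta W}\sum_{j\ge1}\sqrt{j2^{-j}}\le280\,G\sqrt{\delta r}.
$$

Choose $\delta$ so that $280\sqrt\delta=1/68$, and combine this bound with (D.1). □

### D.2 Blocking instances

Choose a power of two $r\in(K^{2/3}/2,K^{2/3}]$. Take $s$ from Lemma D.1, and set $T=3G$ and $\lambda=r/K\le1$. Call rounds $3g-2$ and $3g-1$ the *active* rounds of group $g$.

There are $r$ *main* arms of delay $5$, initially recovered. In group $g$, main arm $i$ has weight one in round $3g-2$ if $s_{ig}=1$, and in round $3g-1$ otherwise. Its other weights are zero. Its rewarding rounds are at most four apart in adjacent groups, and at least five apart otherwise.

For an active round $t$, let $u_t$ be half the number of main arms that have weight one in that round. Add $K$ *background* arms of delay one. In active round $t$, exactly $K-\lceil u_t\rceil$ of them have weight $\lambda$. All other background weights are zero. Sums over $t$ below run over the $2G$ active rounds.

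In (1), let each main arm use either all odd groups or all even groups, with equal probability. The expected main load in round $t$ is $u_t$, so

$$
\mathrm{UB}_T\ge U:=\frac{rG}2+\lambda\sum_t(K-\lceil u_t\rceil),\qquad U\le3rG.
$$

Now fix a feasible calendar with reward $V$. Put $x_{ig}=1$ if main arm $i$ earns reward in group $g$, and $x_{ig}=0$ otherwise. No row of $x$ has two adjacent ones, so $\Delta:=rG/2-\sum x_{ig}$ is nonnegative. The array $z=2x-1$ has

$$
\sum_i\sum_{g<G}(1-x_{ig}-x_{i,g+1})\le2\Delta+r
$$

breaks. Let $N_t$ count the rewarded main pulls in round $t$. At most $K-N_t$ background arms are served in that round, so

$$
U-V\ge\Delta+\lambda\sum_t(N_t-\lceil u_t\rceil)_+.\tag{D.2}
$$

Suppose first that $2\Delta+r>\delta G$. For large $r$ we have $r\le\delta G/2$, and hence $U-V\ge\delta G/4$.

Otherwise Lemma D.1 applies to $z$. For each $g$,

$$
(N_{3g-2}-u_{3g-2})-(N_{3g-1}-u_{3g-1})=\tfrac12\sum_is_{ig}z_{ig},
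$$

so $\sum_t|N_t-u_t|\ge\|z\|_s/2$. Moreover, $\sum_t(N_t-u_t)=-\Delta$ and $\lceil u_t\rceil-u_t\le1/2$. Substituting into (D.2) gives

$$
U-V\ge\Delta+\lambda\Big(\frac{\|z\|_s}4-\frac\Delta2-G\Big)\ge\lambda G\Big(\frac{\sqrt r}{272}-1\Big).
$$

In both cases, for an absolute $c'>0$ and all large $K$,

$$
\frac{U-V}{U}\ge c'\min\Big\{\frac1r,\frac{\sqrt r}K\Big\}\ge\frac{c'}{\sqrt2}\,K^{-2/3}.
$$

Since $U\le\mathrm{UB}_T$, this proves (a).

### D.3 General curves

Take $4K$ arms of initial age one, and put $H=\binom{4K}{2K}$. Index the first $H$ rounds by the sets $A$ of $2K$ arms. In round $A$, the members of $A$ pay one at any wait, and the other arms pay zero. Then add one private round for each arm. In that round the arm pays $H/4$ if it has not been pulled before, and zero otherwise. This is a threshold condition on its wait. All other rewards are zero.

In (1), let each arm choose uniformly between its $H/2$ rewarding early rounds and its private round. The expected load in each early round is $K$, so $\mathrm{UB}_T\ge3KH/2$.

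Fix a feasible calendar. Let $I$ be the set of arms that miss their private reward, and put $X_A=|A\cap I|$. Only arms in $I$ are pulled early, and $\sum_AX_A=|I|H/2$. The calendar therefore earns at most

$$
(4K-|I|)\frac H4+\sum_A\min\{K,X_A\}=\frac{3KH}2-\frac12\sum_A|X_A-K|.
$$

Let $A$ be uniform. If $\big||I|-2K\big|\ge K$, then $\mathbb E|X_A-K|\ge K/2$. Otherwise, the standard bounds $\binom Nx\le2^N/\sqrt N$ and $H\ge2^{4K}/\sqrt{8K}$ give, for every $x$,

$$
\Pr(X_A=x)=\frac1H\binom{|I|}x\binom{4K-|I|}{2K-x}\le\frac3{\sqrt K}.
$$

In either case $\mathbb E|X_A-K|=\Omega(\sqrt K)$. The calendar thus earns at most a $1-\Omega(K^{-1/2})$ fraction of $3KH/2$, which proves (b). □
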